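# An elementary proof of null normality for a high-dimensional genetic pathway test with Gaussian errors

Claude

*Autonomous unpublished manuscript*

## Summary

Liu et al. (2019) test the association between a trait and $p$ genetic variants in $n$ subjects by a recentred sum of squared marginal scores. Their main theorem gives a standard normal null limit for a fixed design with Gaussian errors and a consistent variance estimator, when $p/n$ has a finite positive limit and the correlation matrix of the scores satisfies two norm conditions. This paper proves that theorem under the same assumptions by expanding a square. When the error vector is written as a sum of independent Gaussian vectors, the standardized numerator becomes an exactly normal variable plus two remainders with small second moments. The proof uses no central limit theorem, characteristic function, Stein equation, stochastic calculus or diagonalization.

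*Some key words*: Asymptotic normality; Coupling; Gaussian quadratic form; Genetic pathway analysis; High-dimensional inference.

## 1. Introduction

A biological pathway may contain more genetic variants than a study has subjects, in which case their effects cannot be fitted jointly by least squares. Liu et al. (2019) instead sum the squared marginal scores and subtract a multiple of the residual sum of squares. Their Theorem 1, the asymptotic normality of the resulting statistic under the null hypothesis, supplies the critical values for the test and for its power-enhanced version.

The substance of that theorem is that a centred Gaussian quadratic form is nearly normal if the operator norm of its matrix is small relative to the Frobenius norm. One can quote this criterion, as in Cai et al. (2026, Lemma 3.1), or a theorem for more general errors (Bhansali et al., 2007), but the work is then left to the reference. The usual proof diagonalizes the matrix and applies a central limit theorem to the resulting weighted chi-squared variables; see Bogachev et al. (2013, Theorem 3.1) and Jones (2026, § 3.1). A variant computes the characteristic function, expands its logarithm and appeals to Lévy's continuity theorem. Stein's method (Chatterjee, 2009; Nourdin & Peccati, 2009) avoids transforms, but needs Gaussian integration by parts and bounds on the solution of the Stein equation.

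The work closest to the present argument uses stochastic calculus. Nualart & Peccati (2005) represent a multiple Wiener integral as a time-changed Brownian motion, by the Dambis–Dubins–Schwarz theorem, and show that the random time concentrates. Eldan et al. (2018, proof of Theorem 10) replace the random integrand of a stochastic integral by a deterministic one. This produces an exactly Gaussian variable, and Itô's isometry controls the error. The idea of making such a replacement is borrowed from that line of work. Splitting a Gaussian vector into independent copies is also a familiar device, used for polynomials by Kane (2011), among others.

In this paper I show that, for a trace-free Gaussian quadratic form, the replacement can be made in a finite sum, with no stochastic calculus. Both errors are bounded by the variance formula that is already needed to standardize the statistic. The result is a short, complete proof of Theorem 1 of Liu et al. (2019), which neither quotes a central limit theorem nor develops the analytic tools behind one.

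## 2. Methods

### 2.1. *Model and statistics*

Consider the model

$$
y=X\alpha+G\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
$$

with $\sigma^2>0$, and the null hypothesis $H_0:\beta=0$. The $n\times d$ covariate matrix $X$ and the $n\times p$ genotype matrix $G=(G_1,\ldots,G_p)$ are nonrandom, and $d$ is fixed. Put $P_X=I_n-X(X^{\mathrm T}X)^{-1}X^{\mathrm T}$, and let $D$ be diagonal with entries $G_j^{\mathrm T}P_XG_j$. As the definition of the scores requires, $X$ has rank $d$ and these entries are positive.

The matrix $U=P_XGD^{-1/2}$ has columns of unit length, and the marginal scores are $(b_1,\ldots,b_p)^{\mathrm T}=U^{\mathrm T}y$. Set

$$
\Sigma=U^{\mathrm T}U,\qquad A=UU^{\mathrm T},\qquad c=\frac{p}{n-d},\qquad A_1=A-cP_X .
$$

Write $\|\cdot\|_2$ for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Given an estimator $\hat\sigma^2$ of $\sigma^2$, the statistic of Liu et al. (2019) is

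$$
T_{\mathrm H}=\frac{\sum_{j=1}^p b_j^2-c\,y^{\mathrm T}P_Xy}{2^{1/2}\,\hat\sigma^2\|A_1\|_{\mathrm F}}
=\frac{y^{\mathrm T}A_1y}{2^{1/2}\,\hat\sigma^2\|A_1\|_{\mathrm F}}. \tag{1}
$$

The square root covers only the factor 2, since the null variance of the numerator is $2\sigma^4\|A_1\|_{\mathrm F}^2$.

### 2.2. *An exactly normal component and the null distribution*

Expanding a quadratic form in a sum of $k$ independent Gaussian vectors gives $k$ pure terms, which average out, together with cross terms. The cross term between each vector and the sum of its predecessors is linear in that vector. It is therefore a standard normal variable, independent of the predecessors, multiplied by a length. Replacing each length by its root mean square gives the following decomposition.

**Lemma 1.** *Let $B$ be a symmetric $n\times n$ matrix with $\operatorname{tr}(B)=0$ and $\|B\|_{\mathrm F}=1$. Let $q(x)=2^{-1/2}x^{\mathrm T}Bx$ and $z\sim N(0,I_n)$. For every integer $k\geqslant2$, the variable $q(z)$ has the same distribution as a sum $Z+R_1+R_2$ in which*

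$$
Z\sim N(0,1-1/k),\qquad E(R_1^2)\leqslant2\|B\|_2^2,\qquad E(R_2^2)=1/k .
$$

*Remark* 1. The integer $k$ counts auxiliary copies of the whole vector $z$, and may be chosen freely. The variable $Z$ is exactly normal for every $k$ and every $B$. Smallness of $\|B\|_2$ is needed only to discard $R_1$.

Taking $B=A_1/\|A_1\|_{\mathrm F}$ yields the main theorem.

**Theorem 1** (Liu et al., 2019). *In the model of § 2.1, let $n,p\to\infty$ with $p/n\to\gamma\in(0,\infty)$. Assume that, for some constant $\eta>0$,*

$$
\|\Sigma\|_2=o(p^{1/2}),\qquad p^{-1}\|\Sigma\|_{\mathrm F}^2\geqslant\gamma+\eta . \tag{2}
$$

*If $H_0$ holds and $\hat\sigma^2$ is any consistent estimator of $\sigma^2$, then $T_{\mathrm H}\to N(0,1)$ in distribution.*

The estimator may depend on the data in any way, and no rate of consistency is required. Both results are proved in full after the Discussion.

## 3. Discussion

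All the approaches in § 1 share the last step of the proof: checking that $\|A_1\|_2/\|A_1\|_{\mathrm F}\to0$ and removing $\hat\sigma^2$ by Slutsky's lemma. The simplification lies in the passage from this norm ratio to normality, for which Table 1 lists the ingredients.

Table 1. *Ingredients needed to pass from the norm ratio to normality*

| Approach | Representation | Source of the normal law |
|---|---|---|
| Weighted chi-squared sum | Spectral theorem | Lindeberg's or Lyapunov's theorem |
| Characteristic function | Spectral theorem and chi-squared transform | Taylor expansion and Lévy's continuity theorem |
| Stein's method | Gaussian integration by parts | Solution of the Stein equation, with bounds |
| Martingale embedding | Itô integral | Time-change theorem or Lévy's characterization |
| Lemma 1 | Expansion of a square | A sum of independent normal variables is normal |

A reader who takes Lyapunov's theorem as given can finish in fewer lines, because the normal limit is then imported. Here the normal variable is written down explicitly, and only second moments have to be estimated. I have not seen the online supplement that contains the proofs of Liu et al. (2019). The comparison is with the known proofs of the quadratic-form limit, the first of which starts from the chi-squared representation in their § 2.5.

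The argument relies on Gaussian errors, as assumed in their Theorem 1. It does not give the extension to other error distributions outlined in their § 5, or their Edgeworth correction.

## Supplementary material: proofs

### *Elementary facts*

For $z\sim N(0,I_n)$ and a symmetric matrix $C$,

$$
E(z^{\mathrm T}Cz)=\operatorname{tr}(C),\qquad \operatorname{var}(z^{\mathrm T}Cz)=2\|C\|_{\mathrm F}^2. \tag{3}
$$

Indeed, if $z$ has coordinates $g_i$, then $z^{\mathrm T}Cz-\operatorname{tr}(C)$ is the sum of the centred, uncorrelated terms $C_{ii}(g_i^2-1)$ and $2C_{ij}g_ig_j$ $(i<j)$. Their variances are $2C_{ii}^2$ and $4C_{ij}^2$.

Slutsky's lemma is used in the following form. If $V_n\to V$ in distribution, while $a_n\to1$ and $r_n\to0$ in probability, then $a_nV_n+r_n\to V$ in distribution. No independence is needed.

### *Proof of Lemma* 1

Let $z_1,\ldots,z_k$ be independent copies of $z$, and put $S_j=z_1+\cdots+z_j$, so that $S_j$ is distributed as $j^{1/2}z$. Since $B\neq0$, we have $BS_j\neq0$ almost surely and may define

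$$
\xi_j=\frac{z_{j+1}^{\mathrm T}BS_j}{\|BS_j\|_2}\qquad(j=1,\ldots,k-1).
$$

Given $z_1,\ldots,z_j$, the variable $\xi_j$ is the inner product of $z_{j+1}$ with a fixed unit vector. Hence $\xi_j$ is standard normal and independent of $(z_1,\ldots,z_j)$. These vectors determine $\xi_1,\ldots,\xi_{j-1}$, so the $\xi_j$ are mutually independent.

The expansion $S_k^{\mathrm T}BS_k=\sum_{j\leqslant k}z_j^{\mathrm T}Bz_j+2\sum_{j<k}\|BS_j\|_2\,\xi_j$ gives

$$
q(k^{-1/2}S_k)=
\underbrace{\frac{2^{1/2}}{k}\sum_{j<k}j^{1/2}\xi_j}_{Z}
+\underbrace{\frac{2^{1/2}}{k}\sum_{j<k}\bigl(\|BS_j\|_2-j^{1/2}\bigr)\xi_j}_{R_1}
+\underbrace{\frac1k\sum_{j\leqslant k}q(z_j)}_{R_2}.
$$

The left-hand side is distributed as $q(z)$. The term $Z$ is centred normal with variance $2k^{-2}\sum_{j<k}j=1-1/k$. By (3), the independent variables $q(z_j)$ have mean 0 and variance 1, so $E(R_2^2)=1/k$.

The summands of $R_1$ are orthogonal, because $\xi_j$ is centred and independent of $(z_1,\ldots,z_j)$, which determines its coefficient and all earlier summands. Therefore

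$$
E(R_1^2)=(1-1/k)\,E\{(\|Bz\|_2-1)^2\}
\leqslant E\{(\|Bz\|_2^2-1)^2\}
=2\|B^2\|_{\mathrm F}^2\leqslant2\|B\|_2^2 .
$$

The last three steps use, in order, $|t-1|\leqslant|t^2-1|$ for $t\geqslant0$; formula (3) with $C=B^2$, whose trace is 1; and $\|B^2\|_{\mathrm F}\leqslant\|B\|_2\|B\|_{\mathrm F}$. $\square$

### *Proof of Theorem* 1

The matrices $A=UU^{\mathrm T}$ and $\Sigma=U^{\mathrm T}U$ have the same operator norm, the same Frobenius norm and the same trace, $p$. Also, $P_X$ is an orthogonal projection of trace $n-d$ with $P_XA=AP_X=A$ and $P_XX=0$. Hence $A_1X=0$ and $\operatorname{tr}(A_1)=0$. Since $c\to\gamma$, condition (2) gives, for all large $n$,

$$
\|A_1\|_{\mathrm F}^2=\|\Sigma\|_{\mathrm F}^2-2cp+c^2(n-d)=\|\Sigma\|_{\mathrm F}^2-cp\geqslant\eta p/2,
$$

while $\|A_1\|_2\leqslant\|\Sigma\|_2+c=o(p^{1/2})$. Thus $B=A_1/\|A_1\|_{\mathrm F}$ satisfies the conditions of Lemma 1, and $\|B\|_2\to0$.

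Apply the lemma with $z=\varepsilon/\sigma$ and $k=n$. Then $Z\sim N(0,1-1/n)$, and $R_1,R_2\to0$ in probability by Markov's inequality. Slutsky's lemma gives $q(\varepsilon/\sigma)\to N(0,1)$ in distribution. Under $H_0$, equation (1) and $A_1X=0$ show that

$$
T_{\mathrm H}=(\sigma^2/\hat\sigma^2)\,q(\varepsilon/\sigma).
$$

As $\sigma^2/\hat\sigma^2\to1$ in probability, Slutsky's lemma completes the proof. $\square$
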